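# Distributed Single-Point Zeroth-Order Optimization Beyond the $T^{-1/2}$ Rate in Networks with a Shared Random State

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ nodes of a time-varying network that minimize the average of their costs, a smooth and strongly convex function of $M$ variables. In each of $T$ slots, a node observes one value of its own cost. The costs depend, in unknown and different ways, on a hidden $k$-dimensional state that is redrawn in every slot. The rate $T^{-1/2}$ is usually regarded as optimal for such feedback. We show that a network can do better. If the costs have Hölder smoothness $s$ in the state and the private measurement noise has size $\sigma$, the minimax error is, up to logarithmic factors,
$$\frac{M}{\sqrt{NT}}\left(\sigma+N^{-3/2}+T^{-s/k}\right)+\frac1T .$$
This holds for $k\ge 2s$, and also for $k<2s$ when $M$ is fixed. For a generic network of fixed size without private noise, the exponent of $T$ exceeds $1/2$ if and only if $N>k$. If each observation is a Lipschitz function of the others, the optimal exponent is $\min\{1,1/2+s/k\}$. In particular, two nodes can reach the rate of stochastic gradient methods from single-point feedback.

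## I. Introduction

In many networks the nodes can measure their costs but cannot differentiate them. If a node can evaluate two points under the same realization of the environment, a smooth strongly convex cost can be minimized with error about $T^{-1}$, as if gradients were available [2]. Li and Assaad [1] point out that this is impossible when the environment changes in every slot, as in wireless systems. For one evaluation per slot in a time-varying network, they obtain the rate $T^{-1/2}$. They call it optimal because it meets the lower bounds for a single decision maker [3], [4], [5].

Those lower bounds give every query its own independent noise. In a network, however, one traffic load or a few interference sources may drive all the costs at once. No node sees two values under the same state, but the network sees $N$ of them. These values cannot simply be subtracted. They come from different unknown functions, the state enters nonlinearly, and the state is never observed. We determine how much they are worth.

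Our main result, Theorem 4, is the minimax error displayed in the abstract. It allows any law of the state and needs no identifiability condition. Shared noise of order one at every node acts like private noise of order $N^{-3/2}+T^{-s/k}$. For example, let $\sigma=0$ and $k\le 2s$, and fix $M$. Apart from communication delay, accuracy $\epsilon$ then takes about $N^{-4}\epsilon^{-2}+\epsilon^{-1}$ slots, whereas the usual linear speedup gives $N^{-1}\epsilon^{-2}$.

We then fix the size of the network. Theorem 8 shows that the exponent $1/2$ is generically beaten exactly when there are more nodes than state variables. Theorem 9 gives the optimal exponent when no node has its own source of randomness.

**Related work.** Distributed methods with noise attached to each query are analyzed in [1], [6], [7]. Minimax bounds for such noise appear in [3], [4], [5], [8] and, recently, in [9], [10]. Residual feedback [11] subtracts the previous observation, which does not cancel a freshly drawn state. To our knowledge, the earlier guarantees that cover our problem class are of order $T^{-1/2}$ and improve at best like $N^{-1/2}$.

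Several of our tools come from elsewhere.

- The spherical gradient estimator is from [12], and choosing a random level is an idea from multilevel Monte Carlo [13].
- Predicting one unit's noise from other units is the idea behind half-sibling regression [14] and matrix completion for panel data [15].
- Lemma 5 is an Occam argument [16].
- The exponent $1/2+s/k$ also occurs in randomized integration [17], where the integration variable is observed.
- The filter in Section V resembles the width functions of geometric measure theory [18], and genericity is handled as in embedding theorems [19], [20].
- The lower bounds use Assouad's method, as in [8].

The contribution is the set of rates for optimization with a hidden state, together with the layered estimator that produces the factor $N^{-3/2}$.

Section II states the model, and Section III gives the estimator and the algorithm. Section IV determines the minimax rate. Section V treats networks of fixed size, and Section VI concludes. The lemmas are proved in the appendices.

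## II. Problem setting and assumptions

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, and $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. The letter $c$ denotes positive constants that depend only on the parameters $C,k,s$ below. The symbols $\lesssim$ and $\gtrsim$ hide such constants and a fixed power of $\log T$.

### A. Problem setting

In slot $t$, a state $\xi_t\in[0,1]^k$ is drawn from an unknown law, independently of the past. Each node $i\in\{1,\dots,N\}$ chooses a point $\theta_{i,t}\in\mathcal K\subset\mathbb R^M$ without knowing $\xi_t$, and observes
$$Y_{i,t}=F_i(\theta_{i,t};\xi_t)+\zeta_{i,t}.$$
The functions $F_i$ are unknown. The private noises $\zeta_{i,t}$ are i.i.d. and centered, with $|\zeta_{i,t}|\le\sigma\le1$. They are independent of the states and of the algorithm's random choices. The goal is to minimize
$$f(\theta)=\frac1N\sum_{i=1}^N\mathbb E\,F_i(\theta;\xi).$$
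The *error* of an output $\widehat\theta$ after $T$ slots is $\mathbb E f(\widehat\theta)-f(\theta^*)$, where $\theta^*$ is the minimizer. The usual independent-noise problems are contained in the case $\sigma=1$.

### B. Assumptions

Fix $C\ge10$ and $s\ge1$. Let $\mathcal H(C)$ be the following Hölder ball of functions on $[0,1]^k$. All partial derivatives of order at most $\lceil s\rceil-1$ are bounded by $C$. Those of order $\lceil s\rceil-1$ are Hölder continuous for $\|\cdot\|_\infty$, with exponent $s-\lceil s\rceil+1$ and constant $C$.

**A1:** The union of the directed communication graphs over any $\tau$ consecutive slots is strongly connected. Message size is unrestricted.

**A2:** $\mathcal K$ is the ball of radius $2$ about the origin, $f$ is $1$-strongly convex, and $\|\theta^*\|\le1$.

**A3:** For all $i$ and $\xi$, the function $F_i(\cdot;\xi)$ and its gradient are bounded by $C$, and the gradient is $C$-Lipschitz.

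**A4:** For all $i$ and $\theta$, the function $F_i(\theta;\cdot)$ belongs to $\mathcal H(C)$.

By A1, a message that is forwarded by every node that holds it reaches all nodes within $N\tau$ slots. We call this flooding. Assumption A2 is a normalized form of the strong convexity and interior-minimizer conditions in [1]. Assumption A3 requires smoothness for each state, as is usual for two-point methods, whereas [1] requires it only of the means. Assumption A4 describes the shared state and has no counterpart in [1].

The set $\mathcal H(C)$ is compact in the supremum norm, and its members are $kC$-Lipschitz. By the Kolmogorov–Tikhomirov bound [21, Theorem 2.7.1], it has an $\varepsilon$-net whose size has logarithm at most $c\varepsilon^{-k/s}$.

The nodes know $N,\tau,T,C,k,s,\sigma$. Throughout, we put
$$\gamma=\max\{k/s,2\},\qquad J=2\lceil C\ln T\rceil,$$
and we assume $T\ge\max\{3,M^2,4JN\tau\}$.

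## III. Distributed zeroth-order algorithm

### A. A filtered single-point gradient estimator

The gradient at a common point $\theta$ with $\|\theta\|\le1$ is estimated from a batch of slots. In each slot a node either *listens*, by querying $\theta$, or *probes*, by querying a perturbed point. We use two schedules.

**S1:** There are $n$ slots. In each of them, every node probes with probability $1/2$, independently.

**S2:** There are $n$ *reference* slots in which all nodes listen. They are followed by $nN$ slots in which the nodes probe one at a time, in turn.

For an *entry* $e=(i,t)$, let
$$X_e=F_i(\theta;\xi_t)+\zeta_{i,t}.$$
This value is observed only if the node listens. We call $X_t=(X_{i,t})_{i\le N}$ the *row* of slot $t$.

Fix radii $\beta_0,\dots,\beta_L\in(0,1]$. At a probing entry, the node draws a uniform level $l_e\in\{0,\dots,L\}$ and a uniform unit vector $\nu_e$. It then queries $\theta+\beta_{l_e}\nu_e$.

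After the batch, the listening observations alone are used to construct *filters* $\varphi_{e,0},\dots,\varphi_{e,L}:\mathbb R\to\mathbb R$. These have Lipschitz derivatives and satisfy
$$\sum_{l=0}^L\varphi_{e,l}'(X_e)=1.\tag{1}$$
With $\kappa=2$ under S1 and $\kappa=1$ under S2, the estimator is
$$\widehat g=\frac{\kappa}{nN}\sum_{e\text{ probing}}\frac{(L+1)M}{\beta_{l_e}}\,\varphi_{e,l_e}(Y_e)\,\nu_e .\tag{2}$$
The classical estimator has one level and the identity filter.

Write $\langle z_e\rangle=(nN)^{-1}\sum_{e\text{ probing}}z_e$. Define the amplitude and the roughness of a filter by
$$a_{e,l}^2=\mathbb E_\nu\,\varphi_{e,l}\big(F_i(\theta+\beta_l\nu;\xi_t)+\zeta_e\big)^2,\qquad b_{e,l}=\sup|\varphi_{e,l}'|+\operatorname{Lip}(\varphi_{e,l}').$$
Here the supremum and the Lipschitz constant are taken over $[X_e-C\beta_l,X_e+C\beta_l]$.

**Lemma 1.** *Under either schedule,*
$$\mathbb E\|\widehat g-\nabla f(\theta)\|^2\le c\left[\frac1n+\mathbb E\Big[\Big\langle\sum_l\beta_lb_{e,l}\Big\rangle^2\Big]+\frac{(L+1)M^2}{nN}\,\mathbb E\Big\langle\sum_l\frac{a_{e,l}^2}{\beta_l^2}\Big\rangle\right].$$
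*Moreover, if $\varphi_{e,l}(y)=y-B$ on the interval above, then*
$$a_{e,l}^2\le c\big((X_e-B)^2+\beta_l^2/M+\beta_l^4\big).\tag{3}$$

The next lemma says that reference slots cover most future states, whatever their law.

**Lemma 2.** *Draw $n$ reference states and at least $n$ further states. For $\varepsilon\in(0,1]$, let $\widehat\mu$ be the fraction of the further states whose $\|\cdot\|_\infty$-distance from every reference state exceeds $\varepsilon$. Then $\|\widehat\mu\|_{L^2}\le2(2/\varepsilon)^k/n$.*

Both lemmas are proved in Appendix A.

### B. Distributed algorithm

**Algorithm 1** (run by every node).

1. Set $\theta_0=0$. For $j=0,\dots,J-1$, perform steps 2–5.
2. Run one batch at $\theta_j$.
3. Flood the listening observations. Compute the filters by a deterministic rule common to all nodes.
4. Flood the node's own part of the sum (2), and form $\widehat g$.
5. Let $\theta_{j+1}$ be the projection of $\theta_j-\widehat g/C$ onto the unit ball.
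6. Output $\theta_J$.

We take the largest $n$ for which a batch fits into $T/(2J)$ slots. Thus $n\gtrsim T$ under S1 and $n\gtrsim T/N$ under S2. The two floodings take at most $2N\tau\le T/(2J)$ slots. The algorithm therefore ends within $T$ slots, and every query lies in $\mathcal K$.

**Lemma 3.** *Let $j\ge J/2$. If $\mathbb E\|\widehat g-\nabla f\|^2\le v$ in each of the $J/2$ batches that precede $\theta_j$, then*
$$\|\theta_j-\theta^*\|_{L^2}\le2/T+\sqrt v,\qquad \mathbb Ef(\theta_j)-f(\theta^*)\le C(v+4/T^2).$$

See Appendix B for the proof.

## IV. Minimax rate for arbitrary networks

### A. Main result

**Theorem 4.** *Suppose that A1–A4 hold.*

*(a) Algorithm 1, with schedule S1 and the filters (5) below, has error*
$$\lesssim\ \frac{M}{\sqrt{NT}}\left(\sigma+N^{-3/2}+T^{-1/\gamma}\right)+\frac1T .$$

*(b) For every algorithm, even a centralized one, some instance has error*
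$$\gtrsim\ \frac{M}{\sqrt{NT}}\left(\sigma+N^{-3/2}+T^{-s/k}\,\mathbf 1\{k\ge2s\}\right)+\frac1T .$$

For $k\ge2s$, the bounds agree in $M$, $N$, $T$ and $\sigma$. For $k<2s$, the only extra term in (a) is $M/(T\sqrt N)$. The bounds then agree when $M$ is fixed or $M\le\sqrt N$.

### B. Proof of Theorem 4

We first predict the unobserved values $X_e$. Let $\mathcal A$ be the compact set of arrays
$$\big(G_i(x_t)\big)_{i\le N,\,t\le n},\qquad G_i\in\mathcal H(C),\quad x_t\in[0,1]^k.$$
By a fixed measurable rule, choose $B\in\mathcal A$ such that $|B_e-X_e|\le\sigma$ at every listening entry. The true costs and states give one such array, so a choice exists. Define
$$R_e=X_e-B_e,\qquad p(\varepsilon)=\big\langle\mathbf 1\{|R_e|>\varepsilon\}\big\rangle .$$
We always have $|R_e|\le3C$. The chosen functions and states may be far from the true ones. Nevertheless, few entries are predicted badly.

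**Lemma 5.** *For $0<\varepsilon\le24$,*
$$\|p(3\sigma+\varepsilon)\|_{L^2}\le c\left(\frac{\varepsilon^{-k/s}}{n}+\frac{\log(2+1/\varepsilon)}{N}\right).$$

The proof is in Appendix C.

About a fraction $1/N$ of the residuals may still be of order one, and we do not know which ones. We therefore split each residual into layers according to its size, and give each layer its own radius. Put
$$\rho=\max\{\sigma,N^{-3/2},T^{-1/\gamma}\},\qquad A_l=24\cdot2^l\rho^{2/3},\qquad \beta_l=\frac{2^l}{C}\left(\frac{M\rho}{\sqrt{NT}}\right)^{1/2}.\tag{4}$$
Let $L$ be the least integer with $A_L\ge3C$. Then $A_L\le6C$ and $L\le c\log T$. Since $M\le\sqrt T$ and $N^{-1/2}\le\rho^{1/3}$, we have $C\beta_l\le A_l/24$, and hence $\beta_l\le1$.

Let $h$ be the odd function with $h'(y)=\min\{1,(2-|y|)_+\}$, and put $h_A(y)=A\,h(y/A)$. The filters are
$$\varphi_{e,0}(y)=h_{A_0}(y-B_e),\qquad\varphi_{e,l}(y)=h_{A_l}(y-B_e)-h_{A_{l-1}}(y-B_e)\quad(l\ge1).\tag{5}$$
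Their derivatives at $X_e$ sum to $h'(R_e/A_L)=1$, so (1) holds.

**Lemma 6.** *With the choices (4) and (5),*
$$\mathbb E\|\widehat g-\nabla f(\theta)\|^2\lesssim \frac{M\rho}{\sqrt{NT}}+\frac1T.$$

This is proved in Appendix D. Together with Lemma 3, it gives part (a).

For part (b), let $\operatorname{aff}(P,Q)=\int\sqrt{dP\,dQ}$ denote the Hellinger affinity. We apply it to random vectors through their laws. Given a set $\mathcal I$ of nodes and a number $I\ge T$, put $\beta=(8I)^{-1/4}$. For $\alpha\in\{-1,1\}^M$, consider the costs
$$F_i(\theta;\xi)=\|\theta\|^2+\mathbf 1\{i\in\mathcal I\}\,\beta^2\sum_{m=1}^M\alpha_m\sin(\theta^{(m)}/\beta)+Z_i(\xi).\tag{6}$$
Since $M\beta^2\le1$, these costs satisfy A2–A4 whenever $Z_i\in\mathcal H(2)$. The functions $Z_i$ may be random. We draw $\alpha$ uniformly and independently of everything else. Write $u_t=(Z_i(\xi_t)+\zeta_{i,t})_{i\le N}$ for the noise vector of slot $t$.

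**Lemma 7.** *Let $U$ be a random variable such that $\alpha$ is independent of $(U,u_1,\dots,u_T)$. Suppose that, with probability at least $1/2$ over $U$, the following holds conditionally on $U$. The vectors $u_t$ are independent, and*
$$\operatorname{aff}(u_t,u_t+\Delta)\ge1-I_t\|\Delta\|_\infty^2$$
*for every $\Delta$ supported on $\mathcal I$, where $I_t\ge0$ and $\sum_tI_t\le I$. Then every algorithm has average error at least*
$$\frac1{192}\left(\frac{|\mathcal I|}{N}\right)^2\frac{M}{\sqrt{8I}}.$$

The proof is in Appendix E.

Let $\eta$ have density $\cos^2(\pi x/2)$ on $[-1,1]$. The square root of this density has a derivative with squared $L^2(\mathbb R)$ norm $\pi^2/4$. Hence
$$\operatorname{aff}(a\eta,a\eta+\Delta)\ge1-2\Delta^2/a^2\qquad(a>0).\tag{7}$$
Affinities multiply over independent coordinates. It suffices to obtain each of the four terms in (b) separately.

1. Let $\mathcal I$ contain all nodes, let $Z_i=0$, and let $\zeta_{i,t}$ have the law of $\sigma\eta$. Then $I=2NT/\sigma^2$ gives the term $M\sigma/\sqrt{NT}$.
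2. Let $\mathcal I=\{1\}$ and $Z_1(\xi)=2\xi^{(1)}-1$, distributed as $\eta$. Set all other noise to zero. Then $I=2T$ gives $M/(N^2\sqrt T)$.
3. For $k\ge2s$ and $N>k$, Appendix F constructs random $Z_i$ with $|\mathcal I|=N-k$ and $I\lesssim NT^{1+2s/k}$. This gives $MT^{-s/k}/\sqrt{NT}$. For $N\le k$, item 2 already dominates this term.
4. Let $F_i=\|\theta\|^2-\theta^{(1)}\xi^{(1)}$ for every $i$, where $\xi^{(1)}$ is Bernoulli with unknown mean $q$. The error is at least $\mathbb E(\widehat\theta^{(1)}-q/2)^2$. Even if the states are revealed, the two values $q=1/2\pm T^{-1/2}/8$ give laws at total variation distance at most $1/2$. This gives the term $1/T$. ∎

### C. Discussion

Subtracting the prediction alone leaves a residual variance of about $1/N$, which corresponds to a noise level $N^{-1/2}$. The layers gain another factor $1/N$. Large residuals are rare, so they contribute little to the smoothing bias and can be probed with a much larger radius. Item 2 shows that no further gain is possible. Up to logarithms, the term $M/(N^2\sqrt T)$ is already forced when a single node is noisy.

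Finding $B\in\mathcal A$ may be computationally hard. For Lipschitz costs ($s=1$), nearest neighbors suffice and the algorithm runs in polynomial time. Precede S1 by $n$ reference slots. In slot $t$, let $B_t$ be the reference row that is closest to $X_t$ in $\|\cdot\|_\infty$ on the listening coordinates.

To check Lemma 5 for this rule, let $d_t$ be the distance from the full row $X_t$ to the nearest reference row. Every coordinate on which $B_t$ errs by more than $d_t$ is a probing coordinate. A union bound over the $n$ reference rows shows that there are $m$ or more such coordinates with probability at most $n2^{-m}$. Also $d_t\le2\sigma+\varepsilon$ unless $\xi_t$ is farther than $\varepsilon/(3kC)$ from all reference states. Lemma 2 therefore gives the bound of Lemma 5, with $\log T$ in place of its logarithm. The rest of the proof is unchanged.

## V. Convergence rate for networks of fixed size

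In this section, constants may also depend on $N$. The instance in item 2 has a node with its own source of randomness. We show that this situation is exceptional when $N>k$.

Given an instance and $\omega\in(0,1]$, draw $w$ uniformly from $[-\omega,\omega]^{N\times k}$. Its *generic version* has the costs
$$F_i^w(\theta;\xi)=F_i(\theta;\xi)+w_i\cdot\xi .$$
This changes $f$ only by a constant. The nodes do not know $w$, and the error is averaged over $w$.

**Theorem 8.** *Suppose that A1–A4 hold with $\sigma=0$. Let constants depend also on $M$ and $\omega$.*

*(a) If $N>k$, Algorithm 1 with schedule S2 and the filters (8) below has error*
$$\lesssim T^{-\frac12-\frac1{\max\{k+2,\,6\}}}$$
*on the generic version of every instance.*

*(b) If $N\le k$, every algorithm has error at least $cT^{-1/2}$ on the generic version of some instance.*

The exact exponent is available under a deterministic condition. The constant $D$ is known to the nodes, and hidden constants may depend on it.

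**A5:** For all $i,\theta,\xi,\xi'$,
$$|F_i(\theta;\xi)-F_i(\theta;\xi')|\le D\max_{j\ne i}|F_j(\theta;\xi)-F_j(\theta;\xi')|.$$

**Theorem 9.** *Under A1–A5, Algorithm 1 with schedule S2 and suitable filters has error*
$$\lesssim\frac{M}{\sqrt T}\left(\sigma+T^{-1/\gamma}\right).$$
*Suppose that $N>k$ and $D\ge2k$. Then this is optimal up to logarithms if $k\ge2s$, and also if $k<2s$ and $M$ is fixed.*

### A. Proof of Theorem 8

When $N=k+1$, the other nodes' observations may leave several possible values for $X_e$. A single prediction is then not enough. We use a filter that has slope one near every plausible value and is flat elsewhere.

Put $\varepsilon=T^{-1/\max\{k+2,6\}}$, so that $\varepsilon^{-k}/T\le\varepsilon^2$ and $T^{-1/2}\le\varepsilon^3$. Let $X^1,\dots,X^n$ be the reference rows. For a probing entry $e=(i,t)$, define
$$\mathcal R_e=\Big\{X_i^r:\ \max_{j\ne i}|X_j^r-Y_{j,t}|\le\varepsilon\Big\},\qquad\chi_e(y)=\min\Big\{1,\Big(3-\frac{\operatorname{dist}(y,\mathcal R_e)}{\varepsilon}\Big)_+\Big\}.$$
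We take $\chi_e=0$ if $\mathcal R_e$ is empty. Set
$$W_e(y)=\int_{-\infty}^y\chi_e,\qquad \ell_e=\int_{\mathbb R}\chi_e\le\bar\ell:=2(C+k)+6 .$$

Let $A_l=2^l\varepsilon$, and let $L-1$ be the least index with $A_{L-1}\ge\bar\ell$. Let $l(e)$ be the least $l\ge0$ with $A_l\ge\ell_e$. The filters are
$$\varphi_{e,l}=\mathbf 1\{l=l(e)\}\,W_e\quad(l<L),\qquad\varphi_{e,L}(y)=y-W_e(y).\tag{8}$$
They depend only on listening observations, and they satisfy (1). With $c_0=1/(C\sqrt{2\bar\ell})$, take
$$\beta_l=c_0A_l^{1/2}T^{-1/4}\quad(l<L),\qquad\beta_L=c_0\varepsilon^{-1/2}T^{-1/4}.$$
Then $C\beta_l\le\varepsilon^{-1/2}T^{-1/4}\le\varepsilon$ for every $l$.

**Lemma 10.** *With these choices,*
$$\mathbb E\|\widehat g-\nabla f(\theta)\|^2\lesssim\big(\varepsilon+\mathbb E\langle\ell_e\rangle\big)T^{-1/2}.$$

**Lemma 11.** *If $N>k$, then*
$$\mathbb E\,\ell_e\lesssim\varepsilon+\mathbb P(\|\theta-\theta^*\|>\varepsilon),$$
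*even if the base point $\theta$ depends on $w$.*

Both lemmas are proved in Appendix G.

Since $\ell_e\le\bar\ell$, Lemmas 10 and 3 give $\mathbb E\|\theta_j-\theta^*\|^2\lesssim T^{-1/2}$ for all $j\ge J/2$. Markov's inequality then yields
$$\mathbb P(\|\theta_j-\theta^*\|>\varepsilon)\lesssim\varepsilon^{-2}T^{-1/2}\le\varepsilon .$$
By Lemmas 10 and 11, each of the last $J/2$ batches has mean squared error $\lesssim\varepsilon T^{-1/2}$. A second application of Lemma 3 proves (a).

For (b), start from (6) with $Z_i=0$ and with all nodes in $\mathcal I$. Let the coordinates of $\xi$ be independent copies of $(1+\eta)/2$. In the generic version the noise vector is $u_t=w\xi_t$, and we take $U=w$.

Since $N\le k$, the matrix $w$ almost surely has rank $N$. With probability at least $1/2$, its pseudoinverse $w^+$ has norm at most some constant. We have $u_t+\Delta=w(\xi_t+w^+\Delta)$, and applying a map to two random vectors cannot decrease their affinity. By (7), Lemma 7 applies with $I=cT$. ∎

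### B. Proof of Theorem 9

Let $\mathcal G$ be the compact set of maps $G\in\mathcal H(C)^N$ that satisfy the inequality in A5. Choose $\widehat G\in\mathcal G$ such that every reference row lies within $\sigma$ of the image $\widehat G([0,1]^k)$, in $\|\cdot\|_\infty$. The true map is one such choice.

For a probing entry $e=(i,t)$, let $\widehat x$ minimize $\max_{j\ne i}|\widehat G_j(x)-Y_{j,t}|$, and put $B_e=\widehat G_i(\widehat x)$. Let $d_t$ be the distance from $X_t$ to the image of $\widehat G$, attained at $x^\circ$. The points $\widehat G(\widehat x)$ and $\widehat G(x^\circ)$ differ by at most $2d_t$ outside coordinate $i$. Since $\widehat G\in\mathcal G$,
$$|X_e-B_e|\le(2D+1)d_t .$$

To bound $d_t$, fix $\varepsilon\in(0,3C]$ and an $\varepsilon/2$-net $\mathcal N$ of $\mathcal H(C)^N$. For $G\in\mathcal N$, let $m(G)$ be the probability that a fresh row is farther than $\sigma+\varepsilon/2$ from the image of $G$. The probability that some $G$ with $m(G)>z$ has no such reference row is at most $|\mathcal N|e^{-nz}$. The net point nearest to $\widehat G$ has no such reference row. Integrating over $z$ gives
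$$\mathbb P(d_t>\sigma+\varepsilon)\le\frac{1+\ln|\mathcal N|}{n}\lesssim\frac{\varepsilon^{-\gamma}}T .$$
Put $\rho'=\max\{\sigma,T^{-1/\gamma}\}$. For $\varepsilon\ge\rho'$, the last bound is $\lesssim(\rho'/\varepsilon)^2$. Since $d_t\le3C$, it follows that $\mathbb E\,d_t^2\lesssim\rho'^2$.

Now use one level, the filter $\varphi_{e,0}(y)=y-B_e$, and the radius given by $\beta_0^2=M\rho'/\sqrt T\le1$. Lemma 1 and (3) yield
$$\mathbb E\|\widehat g-\nabla f\|^2\lesssim\frac1T+\beta_0^2+\frac{M^2}{T}\left(\frac{\rho'^2}{\beta_0^2}+\frac1M+\beta_0^2\right)\lesssim\frac{M\rho'}{\sqrt T}.$$
Lemma 3 gives the upper bound.

For the lower bound, the instances in items 1 and 4 of Section IV-B satisfy A5 with $D=1$. The instance in item 3 satisfies it with $D=2k$, as shown in Appendix F. ∎

### C. Discussion

The smallest example has two nodes, a scalar state and no private noise. If $\partial F_1/\partial\xi$ and $\partial F_2/\partial\xi$ stay away from zero, then A5 holds and the error is $\lesssim M/T$. One node alone cannot beat $T^{-1/2}$ under the same monotonicity condition, by item 2.

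The gain in Theorem 8 is close to the best possible for Lipschitz costs. The argument of Appendix F still works for the generic version if $w$ is included in $U$. Hence, for $s=1$ and $k\ge4$, the optimal generic exponent lies between $1/2+1/(k+2)$ and $1/2+1/k$. We have not closed this gap.

## VI. Conclusion

Single-point feedback does not by itself force the rate $T^{-1/2}$. When the nodes of a network respond to a common state, their simultaneous observations can replace most or all of the missing second query. We determined the resulting minimax rate and showed that $N=k+1$ is the generic threshold for a better exponent.

Several limitations remain. The bounds hide logarithmic factors. The algorithm floods observations, so its messages are larger than those in [1]. For $s>1$, we do not know a polynomial-time method that attains the rate of Theorem 4. Nonsmooth costs are not covered.

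## Appendix A. Proofs of Lemmas 1 and 2

*Lemma 1.* Let $\mathcal F$ be generated by the base point, the states, the private noises and the probing pattern. The filters are $\mathcal F$-measurable. Given $\mathcal F$, the summands $\widehat g_e$ in (2) are independent.

Put $v_{e,l}(x)=\varphi_{e,l}(F_i(x;\xi_t)+\zeta_e)$. For a $C^1$ function $v$, the divergence theorem gives the identity [12]
$$\mathbb E_\nu\Big[\frac M\beta v(\theta+\beta\nu)\nu\Big]=\mathbb E_\varpi\nabla v(\theta+\beta\varpi),$$
where $\varpi$ is uniform in the unit ball. By (1), we have $\sum_l\nabla v_{e,l}(\theta)=\nabla F_i(\theta;\xi_t)$. By A3 and the chain rule,
$$\|\nabla v_{e,l}(x)-\nabla v_{e,l}(\theta)\|\le C^2\beta_lb_{e,l}\qquad\text{for }\|x-\theta\|\le\beta_l.$$
Therefore
$$\big\|\mathbb E[\widehat g_e\mid\mathcal F]-\nabla F_i(\theta;\xi_t)\big\|\le C^2\sum_l\beta_lb_{e,l},\qquad\mathbb E[\|\widehat g_e\|^2\mid\mathcal F]=(L+1)M^2\sum_l\frac{a_{e,l}^2}{\beta_l^2}.$$

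Under either schedule, $\bar g=\kappa\langle\nabla F_i(\theta;\xi_t)\rangle$ has mean $\nabla f(\theta)$. It is an average of at least $n$ independent terms of norm at most $2C$. Its mean squared error is thus at most $4C^2/n$. The first claim follows from the decomposition
$$\widehat g-\nabla f=\big(\widehat g-\mathbb E[\widehat g\mid\mathcal F]\big)+\big(\mathbb E[\widehat g\mid\mathcal F]-\bar g\big)+\big(\bar g-\nabla f\big).$$

For (3), the filtered observation differs from $X_e-B+\beta_l\nabla F_i\cdot\nu$ by at most $C\beta_l^2/2$, and $\mathbb E(\nabla F_i\cdot\nu)^2\le C^2/M$. ∎

*Lemma 2.* Partition $[0,1]^k$ into $m\le(2/\varepsilon)^k$ cubes of side at most $\varepsilon$, with probabilities $q_1,\dots,q_m$. Let $\mu$ be the total probability of the cubes that contain no reference state. Then
$$\mathbb E\mu^2\le\sum_{a,b}q_aq_b\,e^{-n(q_a+q_b)/2}\le(m/n)^2.$$
Given the reference states, the number of further states in these cubes is binomial. Hence $\mathbb E\widehat\mu^2\le\mathbb E\mu^2+\mathbb E\mu/n\le2(m/n)^2$. ∎

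## Appendix B. Proof of Lemma 3

The function $f$ is $1$-strongly convex and $C$-smooth, so the map $x\mapsto x-\nabla f(x)/C$ is $(1-1/C)$-Lipschitz. It fixes $\theta^*$, which is interior to $\mathcal K$. The projection is nonexpansive and also fixes $\theta^*$. For each of the batches in question,
$$\|\theta_{r+1}-\theta^*\|_{L^2}\le(1-1/C)\|\theta_r-\theta^*\|_{L^2}+\sqrt v/C .$$
Iterate this $J/2\ge C\ln T$ times, starting from a distance of at most $2$. Finally, use $f(x)-f(\theta^*)\le\frac C2\|x-\theta^*\|^2$. ∎

## Appendix C. Proof of Lemma 5

Approximate each $G_i$ within $\varepsilon/4$ and each $x_t$ within $\varepsilon/(4kC)$. This gives an $\varepsilon/2$-net $\mathcal N$ of $\mathcal A$ with
$$\log_2|\mathcal N|\le c\big(N\varepsilon^{-k/s}+n\log(2+1/\varepsilon)\big).$$

Condition on the base point and the states, and put $X_e^\circ=F_i(\theta;\xi_t)$. For $B'\in\mathcal N$, let
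$$\mathcal D(B')=\{e:\ |B'_e-X_e^\circ|>2\sigma+\varepsilon/2\}.$$
This set does not depend on the probing pattern. It consists entirely of probing entries with probability $2^{-|\mathcal D(B')|}$.

Now let $B'$ be a net point within $\varepsilon/2$ of $B$. At listening entries we have $|B_e-X_e^\circ|\le2\sigma$, so $\mathcal D(B')$ contains only probing entries. It also contains every entry with $|R_e|>3\sigma+\varepsilon$. By a union bound, the count $K=nN\,p(3\sigma+\varepsilon)$ satisfies
$$\mathbb P(K\ge m)\le|\mathcal N|\,2^{-m}.$$
Hence $\|K\|_{L^2}\le\log_2|\mathcal N|+3$. Dividing by $nN$ proves the lemma. ∎

## Appendix D. Proof of Lemma 6

We have $\sigma\le\rho$, $T^{-1}\le\rho^\gamma$, $N^{-1}\le\rho^{2/3}$ and $\gamma\ge2$. Lemma 5, applied with $\varepsilon/2$, therefore gives
$$\|p(\varepsilon)\|_{L^2}\lesssim(\rho/\varepsilon)^2+\rho^{2/3}\qquad(6\rho\le\varepsilon\le A_0).$$
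Since $A_0=24\rho^{2/3}$, it follows that
$$\|p(A_0/4)\|_{L^2}\lesssim A_0,\qquad\mathbb E\big\langle\min\{R_e^2,A_0^2\}\big\rangle=\int_0^{A_0}2\varepsilon\,\mathbb Ep(\varepsilon)\,d\varepsilon\lesssim\rho^2.\tag{9}$$

Suppose first that $|R_e|\le A_0/4$. On the interval $X_e\pm C\beta_l$, we then have $|y-B_e|\le A_l/2$. On their respective intervals, $\varphi_{e,0}(y)=y-B_e$ and all the other filters vanish. Thus $b_{e,0}=1$, the bound (3) applies at level $0$, and the other levels contribute nothing.

Suppose next that $|R_e|>A_0/4$. On the whole line,
$$|\varphi_{e,l}|\le\tfrac32A_l,\qquad|\varphi_{e,l}'|\le1,\qquad\operatorname{Lip}(\varphi_{e,l}')\le3/A_l .$$
Since $\beta_l/A_l=\beta_0/A_0$ and $A_l\le6C$, every level satisfies
$$\beta_lb_{e,l}\le c\,\beta_0/A_0,\qquad a_{e,l}^2/\beta_l^2\le c\,A_0^2/\beta_0^2 .$$

Combining the two cases and using $L\le c\log T$, we obtain
$$\Big\langle\sum_l\beta_lb_{e,l}\Big\rangle\lesssim\beta_0\Big(1+\frac{p(A_0/4)}{A_0}\Big),\qquad\Big\langle\sum_l\frac{a_{e,l}^2}{\beta_l^2}\Big\rangle\lesssim\frac{\langle\min\{R_e^2,A_0^2\}\rangle}{\beta_0^2}+\frac1M+\beta_0^2 .$$
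Lemma 1 and (9) now give
$$\mathbb E\|\widehat g-\nabla f\|^2\lesssim\frac1T+\beta_0^2+\frac{M^2}{NT}\left(\frac{\rho^2}{\beta_0^2}+\frac1M+\beta_0^2\right).$$
The claim follows from (4), together with $M^2\le T$ and $\rho\ge T^{-1/2}$. ∎

## Appendix E. Proof of Lemma 7

Condition on a value of $U$ for which the hypothesis holds, and on the algorithm's random seed. Let $\alpha$ and $\alpha'$ differ only in coordinate $m$.

Given the past observations, the queries in slot $t$ are fixed. The two laws of the observation vector are then translates of the law of $u_t$. The translations differ by a vector supported on $\mathcal I$ whose maximum norm is at most $2\beta^2$. Integrating from the last slot to the first, the two laws $P,P'$ of the whole transcript satisfy
$$\operatorname{aff}(P,P')\ge\prod_t(1-4\beta^4I_t)\ge1-4\beta^4I=\tfrac12 .$$
By Cauchy–Schwarz, $\int\min\{dP,dP'\}\ge\operatorname{aff}(P,P')^2/2\ge1/8$. Averaging over $\alpha$ and $U$ gives
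$$\mathbb P\big(\alpha_m\widehat\theta^{(m)}\ge0\big)\ge1/32 .$$

Put $\lambda=|\mathcal I|/N$. Up to a constant, $f$ is the sum of the one-variable functions
$$f_m(x)=x^2+\lambda\alpha_m\beta^2\sin(x/\beta).$$
These satisfy $1\le f_m''\le3$ and $f_m'(0)=\lambda\alpha_m\beta$. The unconstrained minimizer of $f$ has norm at most $\|\nabla f(0)\|\le1$, so it equals $\theta^*$. If $\alpha_mx\ge0$, then
$$f_m(x)\ge f_m(0)\ge\min f_m+\lambda^2\beta^2/6 .$$
Summing over $m$ proves the lemma. ∎

## Appendix F. The instance for the term $T^{-s/k}$

Let $N>k\ge2s$. Take $\xi$ uniform on $[0,1]^k$, no private noise, and $\mathcal I=\{k+1,\dots,N\}$. Let $j_1$ be the least integer with $2^{j_1k}\ge4\cdot3^kT^2$.

*Construction.* Fix a smooth function that equals $1$ on $[0,1]^k$ and is supported in $[-1,2]^k$. For a dyadic cube $Q$, let $\psi_Q$ be its rescaled copy. Thus $\psi_Q=1$ on $Q$, and $\psi_Q$ vanishes outside the concentric cube $3Q$. With independent copies $\eta_{i,Q}$ of $\eta$, put
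$$V_i=\frac{c_1}{j_1+1}\sum_{j=0}^{j_1}\ \sum_{Q\text{ of side }2^{-j}}2^{-sj}\,\eta_{i,Q}\,\psi_Q .$$
At each level the supports have bounded overlap. Each inner sum therefore has Hölder norm and Lipschitz constant bounded in terms of $k$ and $s$. Choose $c_1$ so that $V_i\in\mathcal H(1)$ and $V_i$ is $\frac12$-Lipschitz for $\|\cdot\|_\infty$. Define
$$Z_i(x)=\frac{x^{(i)}}k\quad(i\le k),\qquad Z_i(x)=\frac1k\Big(\sum_{r=1}^kx^{(r)}+V_i(x)\Big)\quad(i>k).$$
These functions belong to $\mathcal H(2)$.

*Verification of A5.* Let $z=x-x'$ and $\delta=\max_{j\ne i}|Z_j(x)-Z_j(x')|$. If $i>k$, then $\|z\|_\infty\le k\delta$, so the increment of $Z_i$ is at most $(k+\frac12)\delta$. If $i\le k$, then $|z^{(r)}|\le k\delta$ for $r\ne i$, and node $k+1$ gives
$$|z^{(i)}|\le k^2\delta+\tfrac12\|z\|_\infty .$$
Hence $|z^{(i)}|\le2k^2\delta$. In both cases A5 holds with $D=2k$.

*Verification of the hypothesis of Lemma 7.* Call $\xi_t$ *isolated at level $j$* if $3Q$ contains no other state, where $Q$ is the cube of side $2^{-j}$ that contains $\xi_t$. This fails with probability at most $T3^k2^{-jk}$. With probability at least $3/4$, all states are isolated at level $j_1$.

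Let $j(t)\le j_1$ be the first level at which $\xi_t$ is isolated, or $j_1$ if there is none. Since $2s/k\le1$,
$$\mathbb P(j(t)=j)\le\min\{1,T6^k2^{-jk}\}\le(6^kT)^{2s/k}4^{-sj}.$$
Thus $\mathbb E\,4^{sj(t)}\lesssim T^{2s/k}$. By Markov's inequality, with probability at least $1/2$ all states are isolated and
$$\sum_t4^{sj(t)}\lesssim T^{1+2s/k}.$$

On this event, let $Q_t$ be the cube of level $j(t)$ that contains $\xi_t$. These cubes are distinct, and $\eta_{i,Q_t}$ affects only slot $t$. Let $U$ consist of all the states and all the remaining coefficients. Given $U$, coordinate $i\in\mathcal I$ of $u_t$ is a known number plus $a_t\eta_{i,Q_t}$, where
$$a_t=\frac{c_12^{-sj(t)}}{k(j_1+1)}.$$
These random terms are independent, and the other coordinates of $u_t$ are known. By (7), we may take $I_t=2N/a_t^2$. Their sum is $\lesssim NT^{1+2s/k}$. ∎

## Appendix G. Proofs of Lemmas 10 and 11

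*Lemma 10.* Call $e=(i,t)$ *covered* if some reference row lies within $\varepsilon$ of $X_t$ in $\|\cdot\|_\infty$. The costs $F_i^w$ are $k(C+1)$-Lipschitz in the state. By Lemma 2, the fraction $\widehat\mu$ of uncovered probing entries satisfies
$$\|\widehat\mu\|_{L^2}\lesssim\varepsilon^{-k}/T\le\varepsilon^2 .$$

For a covered entry, $\chi_e=1$ on $[X_e-\varepsilon,X_e+\varepsilon]$. Hence $b_{e,l(e)}=1$ and all other $b_{e,l}$ vanish. For any entry, $b_{e,l}\le2/\varepsilon$. Consequently,
$$\Big\langle\sum_l\beta_lb_{e,l}\Big\rangle\lesssim T^{-1/4}\Big(\big\langle A_{l(e)}^{1/2}\big\rangle+\varepsilon^{-3/2}\widehat\mu\Big).$$
Also $0\le W_e\le A_{l(e)}$ and $a_{e,L}\le c$, so
$$\sum_l\frac{a_{e,l}^2}{\beta_l^2}\le c\sqrt T\,\big(A_{l(e)}+\varepsilon\big).$$
Finally, $A_{l(e)}\le\varepsilon+2\ell_e$. Lemma 1 and Jensen's inequality complete the proof. ∎

*Lemma 11.* Since $\ell_e\le\bar\ell$, it suffices to bound $\ell_e$ on the event $\|\theta-\theta^*\|\le\varepsilon$. Put
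$$\Psi_j(x)=F_j(\theta^*;x)+w_j\cdot x,\qquad\Gamma=(\varepsilon\mathbb Z)^k\cap[0,1]^k,\qquad c_2=C+k(C+1).$$
On this event, every reference row lies within $c_2\varepsilon$ of $\Psi(x)$ for some $x\in\Gamma$. The row $X_t$ lies within $c_2\varepsilon$ of $\Psi(\xi_t)$. If the reference row contributes to $\mathcal R_e$, then
$$|\Psi_j(x)-\Psi_j(\xi_t)|\le3c_2\varepsilon\qquad\text{for all }j\ne i.\tag{10}$$
The corresponding part of the support of $\chi_e$ lies within $(c_2+3)\varepsilon$ of $\Psi_i(x)$. Hence
$$\ell_e\le2(c_2+3)\,\varepsilon K,$$
where $K$ is the number of points $x\in\Gamma$ that satisfy (10).

The number $K$ depends only on $w$ and $\xi_t$. These two are independent, and $\theta^*$ does not depend on $w$. For fixed $x\ne\xi_t$, the $N-1\ge k$ differences in (10) are independent. Each has a density bounded by $1/(2\omega\|x-\xi_t\|_\infty)$. So (10) has probability at most
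$$\min\left\{1,\frac{3c_2\varepsilon}{\omega\|x-\xi_t\|_\infty}\right\}^k .$$
At most $c(m+1)^{k-1}$ grid points lie at a distance in $[m\varepsilon,(m+1)\varepsilon)$ from $\xi_t$. Summing over $m\le1/\varepsilon$ gives $\mathbb EK\le c\log(2/\varepsilon)$. ∎
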